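# NEWTON'S METHOD FOR UNSMOOTHED AVERAGE VALUE-AT-RISK CONTROL: LOCAL CONVERGENCE IN FUNCTION SPACE AND UNDER SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimality system for risk-averse control of semilinear elliptic PDEs with bounded random inputs. The risk measure is the average value-at-risk or a finite mixture of such measures. We assume a regular positive density of the loss at the optimal quantiles, a second-order sufficient condition, and quantitative strict complementarity for the control bounds. The usual complementarity formulation then has no Newton derivative with uniformly bounded inverses in any Lebesgue space. We give another Newton iteration, with one linear solve per step and an unsmoothed residual, that converges locally and superlinearly in function space.

With $N$ random samples the residual is discontinuous. Nevertheless, for large $K\le N^{1/3}$ and with probability $1-O(K^{-1/8})$, the iteration comes within $O(K/N)$ of an exact sampled solution in $O(\log\log N)$ steps, starting anywhere in a ball independent of $N$. It then identifies all but $O(K^2)$ of the risk multipliers. Neither convexity nor a bound on dimension is needed. If the Hessian of the Lagrangian is coercive, a finishing iteration gains a fixed power of $N$ per step. We verify all assumptions for a Poisson–Boltzmann doping problem with positive optimal value-at-risk and a suitable input density.

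**Mathematics Subject Classification.** 49M15, 49K20, 49K45, 60E15, 90C15.

**Keywords and phrases:** Risk-Averse, PDE-Constrained Optimization, Semismooth Newton Methods, Sample Average Approximation, Empirical Processes

## Introduction

When a control must be fixed before the inputs of a model are known, it is natural to minimize a risk measure of the resulting random loss. We consider the problem

$$\min_{z\in Z_{\rm ad}}\ \mathcal R[F(z)]+\frac\alpha2\|z\|^2_{L^2(D)},\tag{1}$$

where $\alpha>0$ and $\mathcal R$ is the average value-at-risk (AVaR), or a finite mixture of AVaRs and the mean. Our model loss is $F(z,\omega)=\int_DJ(u)$, where $u$ solves

$$-\nabla\cdot(\kappa\nabla u)+cu+\varphi(u)=Bz+b\ \text{ in }D,\qquad \kappa\,\partial_nu=0\ \text{ on }\partial D,\tag{2}$$

and all data may depend on the outcome $\omega$. Kouri and Surowiec [15] derived the first-order system for such problems. It couples the state and adjoint equations to a subgradient of $\mathcal R$, the risk identifier. In [15, Sect. 3.1] they posed its direct solution, for instance by a semismooth Newton method, as an open problem. Their motivating example, optimal doping with the Poisson–Boltzmann equation, was outside the scope of their theory.

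Existing second-order algorithms solve a sequence of smoothed problems. They include epi-regularization [14], interior-point methods [10] and multiplier methods [1, 16]. In finite dimensions, semismooth Newton methods serve as inner solvers for augmented Lagrangians [19, 23]. The stochastic semismooth Newton method of [7] works in Hilbert space. It requires the Hessian to be the mean of bounded sample Hessians, which fails for AVaR. To our knowledge, none of these methods has a superlinear convergence theory for the unsmoothed system that is uniform in the sample size.

There are two obstacles. First, the risk identifier is a discontinuous function of the loss, and this rules out the standard framework of [11] (Proposition 3.1). Second, the curvature of AVaR comes from the density of the loss, which an empirical measure does not have. The sampled residual is set-valued, so the mesh-independence theory of [12] does not apply.

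The purpose of this paper is to overcome both obstacles. We keep the residual exact. In its derivative, we average the jumps over a band whose width is the current residual norm. Under the regularity, density, complementarity and second-order assumptions of Section 2.1, we prove the following.

- The iteration converges locally and superlinearly in function space (Theorem 3.1).
- With $N$ samples and high probability, its basin does not shrink with $N$. It reaches an exact sampled solution up to the scale $1/N$ of a single jump in $O(\log\log N)$ steps (Theorem 3.2). This count is optimal among methods that only evaluate the residual and the Newton operator (Proposition 3.2).
- The number of multipliers left undecided is bounded in probability, independently of $N$. If the Hessian of the Lagrangian is coercive, treating them exactly gives an iteration with contraction factor $O(N^{-\nu})$ for some $\nu>0$ (Theorem 3.3).

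The key is Theorem 2.1, which linearizes the sampled residual around its own random zero at all scales down to order $1/N$. The zero itself typically fluctuates on the much larger scale $N^{-1/2}$, and we assume no entropy bound that would allow a union bound over its position. Instead we reveal the sample in stages, keeping the scenarios closest to the quantiles hidden.

Several ingredients have precedents. Pairing an exact residual with a smoothed Jacobian goes back to [6]. There the smoothed Jacobian tracks the Clarke Jacobian, which here is typically singular. The Hessian of AVaR for linear losses is given in [3], and differentiation of a sign function underlies the Newton method for bang-bang control in [22]. Finite-dimensional Newton-type estimators with discontinuous scores are studied in [5, 9, 13]. In particular, [5] uses shrinking bandwidths to reach statistical accuracy, and [13] compares a fixed number of steps with the exact root for a scalar parameter. Isolating the observations near a quantile is the idea behind [8, 18]. Lemma 2.3 uses the margin technique of [2], and Proposition 3.2 adapts the lower bound for searching a random table [24].

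Section 1 states the optimality system and the algorithm. Section 2 introduces the assumptions, gives conditions under which (2) satisfies them, and analyzes the residual. Section 3 contains the convergence results, and Section 4 treats the doping problem.

## 1. Notation, Definitions and the Algorithm

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space. Let $\mathbb P_N$ be the empirical measure of independent samples $\omega_1,\dots,\omega_N$ from $\mathbb P$. We write $\mathbb Q[f]=\int f\,d\mathbb Q$ for $\mathbb Q\in\{\mathbb P,\mathbb P_N\}$, and $\mathbf E$ for expectation over the sample.

The domain $D\subset\mathbb R^d$, $d\le3$, is bounded and Lipschitz. We set $Z=L^2(D)$ and $Z_{\rm ad}=\{z_a\le z\le z_b\}$, with constants $-\infty\le z_a<z_b\le\infty$. The projection onto $Z_{\rm ad}$ is $\Pi$, and $\chi(y)$ is multiplication by the indicator of $\{z_a<y<z_b\}$. We take $Y=H^1(D)$. If $Z_{\rm ad}=Z$, the choice $Y=Z$ is also allowed. Closed balls are denoted by $\mathbb B(x,r)$, and $[s]_0^1=\min\{1,\max\{0,s\}\}$.

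### 1.1. Background

We use three classical results.

**(B1)** [17] Let the $\omega_i$ be independent, and let the $\mathfrak g_i$ be standard normal variables independent of each other and of the $\omega_i$. For a countable, uniformly bounded family of measurable functions $f$,
$$\mathbf E\sup_f\sum_i\big(f(\omega_i)-\mathbf Ef(\omega_i)\big)\le3\,\mathbf E\sup_f\sum_i\mathfrak g_if(\omega_i).$$
If one centered Gaussian process has smaller $L^2$-increments than another, then it has a smaller expected supremum (Sudakov–Fernique).

**(B2)** [4] A multifunction from a closed convex subset of a Banach space into a compact subset of that set has a fixed point, provided it has a closed graph and nonempty convex values.

**(B3)** [21, Sect. 4.2] Let $\kappa$ and $c$ lie between two positive constants. Let $\varphi$ be a nondecreasing, locally bounded Carathéodory function with $\varphi(0)=0$. Then (2) with right-hand side $f\in L^2(D)$ has a unique solution in $H^1\cap L^\infty$, and $\|u\|_{H^1\cap L^\infty}\le C\|f\|_{L^2}$. The constant depends only on $D$ and the bounds for $\kappa$ and $c$.

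### 1.2. Measures of Risk and the Optimality System

Throughout,
$$\mathcal R=w_0\,\mathbb E+\sum_{j=1}^qw_j\,\mathrm{AVaR}_{\beta_j},\qquad \mathrm{AVaR}_\beta[X]=\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E[(X-t)_+]}{1-\beta}\Big\}.$$
Here $q\ge1$, $\beta_j\in(0,1)$, $w_0\ge0$, $w_1,\dots,w_q>0$, and the weights sum to one. Put $a_j=w_j/(1-\beta_j)$. Let $\mathbb H$ be the Heaviside graph, with $\mathbb H(0)=[0,1]$.

Our unknown is $x=(y,t)\in X:=Y\times\mathbb R^q$, and the control is $z=\Pi y$. Set
$$g_j(x)=F(\Pi y)-t_j.$$
A measurable $\theta:\Omega\to[0,1]^q$ is *admissible at $x$* if $\theta_j\in\mathbb H(g_j(x))$ for all $j$. We always write $\vartheta=w_0+\sum_ja_j\theta_j$. With $\nabla F$ denoting the gradient in $Z$, the residual is

$$G_{\mathbb Q}(x,\theta)=\Big(\alpha y+\mathbb Q[\vartheta\,\nabla F(\Pi y)],\ \big(w_j-a_j\mathbb Q[\theta_j]\big)_{j=1}^q\Big).\tag{3}$$

We call $x$ a *$\mathbb Q$-solution* if $G_{\mathbb Q}(x,\theta)=0$ for some admissible $\theta$.

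By the formula for the subdifferential of AVaR [20, Ch. 6], admissibility and the last $q$ equations say that $t_j$ is a $\beta_j$-quantile of $F(z)$ and that $\vartheta\in\partial\mathcal R[F(z)]$. Every subgradient arises in this way. The first equation is the variational inequality for $z$. Thus $G_{\mathbb P}=0$ is the system of [15] with the state and adjoint eliminated, and $G_{\mathbb P_N}=0$ is its sample average approximation.

### 1.3. The Newton Iteration

Let $\mathbf e_j$ be the unit vectors of $\mathbb R^q$. Define $v_j(x)\in X$ and $p_j(x)\in X^*$ by
$$v_j(x)=a_j(\nabla F(\Pi y),-\mathbf e_j),\qquad p_j(x)(h,\tau)=(\nabla F(\Pi y),\chi(y)h)_Z-\tau_j.$$
Given a generalized Hessian $F''$ and $\varepsilon>0$, define

$$A_{\mathbb Q}(x,\theta,\varepsilon)=\begin{pmatrix}\alpha+\mathbb Q[\vartheta F''(\Pi y)]\chi(y)&0\\0&0\end{pmatrix}+\frac1{2\varepsilon}\sum_{j=1}^q\mathbb Q\big[1_{\{|g_j(x)|\le\varepsilon\}}\,v_j(x)\otimes p_j(x)\big].\tag{4}$$

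**Algorithm 1.** Given $x_k$, choose any admissible $\theta_k$ and set $\varepsilon_k=\|G_{\mathbb Q}(x_k,\theta_k)\|_X$. Stop if $\varepsilon_k\le\mathrm{tol}$. Otherwise set
$$x_{k+1}=x_k-A_{\mathbb Q}(x_k,\theta_k,\varepsilon_k)^{-1}G_{\mathbb Q}(x_k,\theta_k).$$

The first term of (4) is the usual semismooth Newton derivative for fixed $\theta$. The second reuses the gradients in (3) and needs no further PDE solves.

## 2. Analysis of the Residual Mapping

### 2.1. Assumptions

Fix a $\mathbb P$-solution $x^\star=(y^\star,t^\star)$ with multiplier $\theta^\star$ and control $z^\star$. A star denotes evaluation at this solution, and $\mathbb B_\rho=\mathbb B(x^\star,\rho)$. We assume that there are $L\ge1$ and $\gamma,\rho_0\in(0,1]$ such that the following hold for all $0<\rho\le\rho_0$. All random objects are assumed measurable.

**Assumption 2.1** (Regularity of the Loss). *For every $\omega$, the map $\nabla F:\mathbb B(z^\star,\rho_0)\to Y$ is bounded by $L$, is $L$-Lipschitz, and has relatively compact range. On this ball, the operators $F''(z):Z\to Y$ are symmetric in $Z$ and have Hilbert–Schmidt norm at most $L$. There are random variables $m_\rho\in[0,2L]$ with $\mathbb P[m_\rho]\le L\rho^\gamma$ such that, for $z,z'\in\mathbb B(z^\star,\rho)$,*
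$$\|F''(z)-F''(z^\star)\|_{\mathcal L(Z,Y)}\le m_\rho,$$
$$\|\nabla F(z)-\nabla F(z')-F''(z^\star)(z-z')\|_Y\le m_\rho\|z-z'\|_Z.$$

Let $\psi=(1,\nabla F^\star,\nabla F^\star\otimes\nabla F^\star)$. This is a bounded random element of the Hilbert space $\mathbb R\times Y\times\mathrm{HS}(Z,Y)$.

**Assumption 2.2** (Density at the Quantiles). *For each $j$ there is $\Psi_j=f_j\,(1,\mu_j,\Sigma_j+\mu_j\otimes\mu_j)$, with $f_j\ge1/L$ and $\|\Psi_j\|\le L$, such that*
$$\big\|\mathbb P[1_{\{F(z)\in I\}}\psi]-|I|\Psi_j\big\|\le L\rho^\gamma|I|\tag{5}$$
*for all $z\in\mathbb B(z^\star,\rho)$ and all intervals $I\subset[t_j^\star-\rho,t_j^\star+\rho]$.*

Thus $f_j$ is the density of $F^\star$ at $t_j^\star$. Likewise, $\mu_j$ and $\Sigma_j\ge0$ are the conditional mean and covariance of $\nabla F^\star$ on that level set. Put
$$W=\mathbb P[\vartheta^\star F''(z^\star)],\qquad\mathcal H=W+\sum_ja_jf_j\Sigma_j.$$

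**Assumption 2.3** (Complementarity and Second-Order Condition). *If $\|y-y^\star\|_Y\le\rho$, then $\|\chi(y)-\chi^\star\|_{\mathcal L(Y,Z)}\le L\rho^\gamma$. Moreover,*
$$\alpha\|h\|_Z^2+(\mathcal Hh,h)_Z\ge L^{-1}\|h\|_Z^2\quad\text{whenever }h=\chi^\star h.$$

The first condition is void if $Z_{\rm ad}=Z$. Otherwise it holds, for some $\gamma$, if $\{\operatorname{dist}(y^\star,\{z_a,z_b\})\le s\}$ has measure $O(s^{\gamma_0})$ with $\gamma_0>0$. Indeed, the two indicators then differ on a set of measure $O(s^{\gamma_0}+\rho^2s^{-2})$. Take $s=\rho^{1/2}$ and use $H^1\subset L^4$.

The second condition includes the curvature of $\mathcal R$. Hence the Hessian of the Lagrangian, $\alpha+W$, may be indefinite.

### 2.2. Application of the Assumptions to the PDE (2)

We impose the following conditions on the measurable data, with bounds that are uniform in $\omega$ and over $D$.

- The functions $\kappa$, $c$ and $\varphi$ are as in (B3), and $\varphi$ is $C^3$ in $u$.
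- $b$, $B$ and $B^*$ are bounded in $Z$, $\mathcal L(Z)$ and $\mathcal L(H^1,Y)$, respectively.
- $J'$ is locally Lipschitz, and $J''$ is a Borel representative of its derivative.
- $J$, $J'$, $J''$ and the first three derivatives of $\varphi$ are bounded on bounded sets of $u$.

No growth condition is imposed. Write $\mathbf L=-\nabla\cdot\kappa\nabla+c+\varphi'(u)$, with Neumann conditions, and $\lambda=\mathbf L^{-1}J'(u)$.

**Proposition 2.1.** *The gradient $\nabla F=B^*\lambda$ is bounded and Lipschitz from bounded subsets of $Z$ into $Y$, uniformly in $\omega$. Let $o_\rho=\sup_{|s|\le\rho}|J''(u^\star+s)-J''(u^\star)|$. If $\mathbb P[\|o_\rho\|_{L^2(D)}]=O(\rho^\gamma)$, then Assumption 2.1 holds with*
$$F''(z)=B^*\mathbf L^{-1}\big[J''(u)-\lambda\varphi''(u)\big]\mathbf L^{-1}B.\tag{6}$$

*Proof.* By (B3), the states, the adjoints and the operators $\mathbf L^{-1}:L^2\to H^1\cap L^\infty$ are uniformly bounded for bounded $z$. Measurability follows from [15, Thm. 2.1] after truncating $\varphi$.

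Let $(u,\lambda)$ and $(\tilde u,\tilde\lambda)$ belong to $z$ and $\tilde z$. A bar denotes the average over the segment from $\tilde u$ to $u$. Subtracting the equations gives
$$u-\tilde u=\overline{\mathbf L}^{\,-1}B(z-\tilde z),\qquad\lambda-\tilde\lambda=\mathbf L^{-1}\big[\overline{J''}-\tilde\lambda\,\overline{\varphi''}\big](u-\tilde u).\tag{7}$$
This yields differentiability, the gradient formula and the Lipschitz bounds. It also gives $\|\nabla F(z)-\nabla F(\tilde z)\|_Y\le C\|u-\tilde u\|_{L^2}$. Rellich's theorem therefore gives the relatively compact range.

A bounded operator from $L^2(D)$ into $L^\infty(D)$ is Hilbert–Schmidt on $L^2(D)$, with Hilbert–Schmidt norm at most $|D|^{1/2}$ times its operator norm. Applied to $\mathbf L^{-1}B$, this gives the required bound on (6).

Finally, let $z,\tilde z\in\mathbb B(z^\star,\rho)$. By the resolvent identity, the inverses in (6) and (7) differ from $(\mathbf L^\star)^{-1}$ by $O(\rho)$ in $\mathcal L(L^2,H^1\cap L^\infty)$. The brackets are bounded, and they differ from the starred bracket by at most $\|o_{C\rho}\|_{L^2}+C\rho$ in $L^2$. So we may take $m_\rho=\min\{2L,\,C(\rho+\|o_{C\rho}\|_{L^2})\}$. □

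Next we show that (5) follows when the quantiles are regular values with respect to finitely many of the inputs. The remaining inputs may be infinite-dimensional.

**Proposition 2.2.** *Let $\omega=(\xi,\omega')$, where $\xi$ is independent of $\omega'$ and has a Lipschitz density $\varrho$ on a compact box $\Xi\subset\mathbb R^M$. Suppose that, uniformly in $\omega'$ and for $z$ near $z^\star$:*

- *$\nabla_\xi F$ is bounded and Lipschitz in $(z,\xi)$;*
- *$\nabla F^\star$ is Lipschitz in $\xi$ with values in $Y$;*
- *$|\nabla_\xi F^\star|\ge\delta_0>0$ wherever $|F^\star-t_j^\star|\le\delta_0$.*

*Suppose also that*
$$\mathbb E_{\omega'}\int_{\partial\Xi}\varrho\,1_{\{|F^\star-t_j^\star|\le\rho\}}=O(\rho^\gamma).\tag{8}$$
*Then (5) holds for some $\Psi_j$, $L$ and $\rho_0$. If $\omega'$ is absent and $\varrho>0$ in the interior of $\Xi$, then $f_j>0$.*

*Proof.* Let $V=\nabla_\xi F^\star/\max\{|\nabla_\xi F^\star|^2,\delta_0^2\}$, which is a Lipschitz vector field. Let $\Phi_I(s)=|I\cap(-\infty,s]|/|I|$. For Lipschitz $h$, the divergence theorem gives
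$$\frac1{|I|}\int_{\{F(z)\in I\}}(V\cdot\nabla_\xi F(z))\,h\,d\xi=\int_{\partial\Xi}\Phi_I(F(z))\,h\,V\cdot n-\int_\Xi\Phi_I(F(z))\operatorname{div}(hV)\,d\xi.$$
For small $\rho$, we have $V\cdot\nabla_\xi F(z)=1+O(\rho)$ on $\{F(z)\in I\}$. The choice $h=1$ therefore shows
$$\operatorname{vol}\{F(z)\in I\}\le C|I|.\tag{9}$$

Now take $h=\varrho\psi$, tested against unit vectors. The left-hand side equals $|I|^{-1}\int_{\{F(z)\in I\}}\psi\varrho\,d\xi+O(\rho)$. On the right, $\Phi_I(F(z))=1_{\{F^\star>t_j^\star\}}$ outside $\{|F^\star-t_j^\star|\le C\rho\}$. Substitute this indicator and average over $\omega'$. The result defines $\Psi_j$, and the error is $O(\rho^\gamma)$ by (8) and (9).

For the last claim, note that $F^\star$ has no atom at its quantile $t_j^\star$, so it takes values on both sides of it. By connectedness, $F^\star=t_j^\star$ at an interior point. The implicit function theorem there gives $\mathbb P(t_j^\star\le F^\star\le t_j^\star+\rho)\ge\rho/C$. □

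### 2.3. Linearization of the Residual

From here through Section 3, Assumptions 2.1–2.3 are in force. *All constants depend only on $L$, $\gamma$, $\rho_0$, $\alpha$ and $\mathcal R$.*

Define $A=A_0+\sum_{j=1}^qA_j$ by
$$A_0(h,\tau)=(\alpha h+W\chi^\star h,0),$$
$$A_j(h,\tau)=a_jf_j\Big[(\Sigma_j\chi^\star h,0)+\big((\mu_j,\chi^\star h)_Z-\tau_j\big)(\mu_j,-\mathbf e_j)\Big].$$

**Lemma 2.1.** *The operator $A$ is invertible, and $\|A\|+\|A^{-1}\|\le C$. There are $C_0$ and $\rho_1>0$, with $C_0\rho_1^\gamma\le1$, such that $g_j$ is $2L$-Lipschitz on $\mathbb B_{\rho_1}$ and the following hold for $\rho\le\rho_1$, $x,x'\in\mathbb B_\rho$ and intervals $I\subset[-7L\rho,7L\rho]$:*
$$\|v_j(x)-v_j^\star\|+\|p_j(x)-p_j^\star\|\le C\rho^\gamma,\qquad|g_j(x)-g_j(x')-p_j^\star(x-x')|\le C_0\rho^\gamma\|x-x'\|,\tag{10}$$
$$\frac{|I|}C\le\mathbb P(g_j(x)\in I)\le C|I|,\qquad\big\|\mathbb P[1_{\{g_j(x)\in I\}}v_j^\star\otimes p_j^\star]-|I|A_j\big\|\le C\rho^\gamma|I|.\tag{11}$$
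*If $\theta$ and $\theta'$ are admissible at $x$ and $x'$, then also*
$$\|\mathbb P[(\theta_j-\theta_j')v_j^\star]-A_j(x-x')\|\le C\rho^\gamma\|x-x'\|.\tag{12}$$

*Proof.* The equation $A(h,\tau)=(h_0,\tau_0)$ is equivalent to
$$\tau_j=(\mu_j,\chi^\star h)_Z+\frac{\tau_{0j}}{a_jf_j},\qquad\alpha h+\mathcal H\chi^\star h=h_0+\sum_j\tau_{0j}\mu_j.$$
Multiply the last equation by $\chi^\star$. The Lax–Milgram lemma determines $\chi^\star h\in Z$, and the equation itself then determines $h\in Y$, with the asserted bound.

Since $\Pi y-\Pi y'=\int_0^1\chi(y'+s(y-y'))(y-y')\,ds$, we have
$$\|\Pi y-\Pi y'-\chi^\star(y-y')\|_Z\le L\rho^\gamma\|y-y'\|_Y.\tag{13}$$
With Assumptions 2.1 and 2.3, this gives (10). Both $v_j^\star$ and $v_j^\star\otimes p_j^\star$ are bounded linear functions of $\psi$. Hence (11) follows from (5) for small $\rho_1$.

For (12), let $x_s=x'+s(x-x')$. For $0<\eta\le\rho$,
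$$[g_j(x)/\eta]_0^1-[g_j(x')/\eta]_0^1=\frac1\eta\int_0^11_{\{0<g_j(x_s)<\eta\}}\,\frac d{ds}g_j(x_s)\,ds.$$
By (10), the derivative differs from $p_j^\star(x-x')$ by at most $C_0\rho^\gamma\|x-x'\|$. Multiply by $v_j^\star$, integrate, apply (11) at each $x_s$, and let $\eta\downarrow0$. □

To measure the effect of sampling, define the slab
$$S(\bar x,r)=\{\omega:\ \min_j|g_j(\bar x,\omega)|\le3Lr\}.$$
Outside this slab, $g_j(x)-s$ has a fixed nonzero sign for $x\in\mathbb B(\bar x,r)$ and $|s|\le r$. If $\mathbb B(\bar x,r)\subset\mathbb B_{\rho_1}$, then (11) shows that the probability of the slab lies between $r/C$ and $Cr$. Set
$$\sigma(\rho)=\rho^\gamma+\mathbb Q[m_\rho]+\mathbb Q(S(x^\star,\rho))+\|(\mathbb Q-\mathbb P)[\vartheta^\star F''(z^\star)]\|_{\rm HS},$$
$$\Gamma(\bar x,r)=|(\mathbb Q-\mathbb P)(S(\bar x,r))|+\sup\big\|(\mathbb Q-\mathbb P)[1_{S(\bar x,r)}\,\phi\,\psi]\big\|.$$
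The supremum runs over $j$, $x\in\mathbb B(\bar x,r)$, $|s|\le r$ and measurable $\phi\in\mathbb H(g_j(x)-s)$.

**Definition 2.1.** We say that $G_{\mathbb Q}$ is *linear up to $\mathcal E$ on $\mathbb B(\bar x,r)$* if, for all $x,x'$ in this ball, all admissible $\theta,\theta'$, all $j$ and all $0<\varepsilon\le r$,
$$\|G_{\mathbb Q}(x,\theta)-G_{\mathbb Q}(x',\theta')-A(x-x')\|\le\mathcal E,\tag{14a}$$
$$\|A_{\mathbb Q}(x,\theta,\varepsilon)-A\|\le\mathcal E/\varepsilon,\tag{14b}$$
$$|(\mathbb Q-\mathbb P)(|g_j(x)|\le\varepsilon)|\le\mathcal E.\tag{14c}$$

This property passes to every ball contained in $\mathbb B(\bar x,r)$.

**Lemma 2.2.** *If $\mathbb B(\bar x,r)\subset\mathbb B_\rho$ and $\rho\le\rho_1$, then $G_{\mathbb Q}$ is linear up to $C\big(r\sigma(\rho)+\Gamma(\bar x,r)\big)$ on $\mathbb B(\bar x,r)$.*

*Proof.* If $\theta'$ is admissible at a point of $\mathbb B_\rho$, then $\theta'=\theta^\star$ outside $S(x^\star,\rho)$. Assumption 2.1 therefore gives, for $z,z'\in\mathbb B(z^\star,\rho)$,
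$$\begin{aligned}\|\mathbb Q[\vartheta'F''(z)]-W\|&\le C\sigma(\rho),\\ \|\mathbb Q[\vartheta'(\nabla F(z)-\nabla F(z'))]-W(z-z')\|&\le C\sigma(\rho)\|z-z'\|.\end{aligned}\tag{15}$$
By (13), $G_{\mathbb Q}(x,\theta')-G_{\mathbb Q}(x',\theta')$ is thus within $Cr\sigma(\rho)$ of $A_0(x-x')$. Similarly, the first term of (4) is within $C\sigma(\rho)$ of $A_0$.

The remaining part of the increment is
$$G_{\mathbb Q}(x,\theta)-G_{\mathbb Q}(x,\theta')=\sum_j\mathbb Q[(\theta_j-\theta_j')v_j(x)].$$
Its integrands vanish outside $S(\bar x,r)$, and $\mathbb Q(S(\bar x,r))\le Cr+\Gamma$. Replacing $v_j(x)$ by $v_j^\star$ costs $C\rho^\gamma(r+\Gamma)$. Replacing $\mathbb Q$ by $\mathbb P$ then costs $C\Gamma$. Now (12) gives (14a).

The indicator of $\{|g_j(x)|\le\varepsilon\}$ also vanishes outside $S(\bar x,r)$. It is a difference of selections of $\mathbb H(g_j(x)\pm\varepsilon)$. This gives (14c), because the first component of $\psi$ is one. The same two replacements, followed by (11), give (14b). □

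### 2.4. The Sampled Residual Near Its Own Zeros

Now let $\mathbb Q=\mathbb P_N$. We first bound $\Gamma$ on a fixed ball when part of the sample has already been revealed.

**Lemma 2.3.** *Let $\mathbb B(\bar x,r)\subset\mathbb B_\rho$ with $\rho\le\rho_1$ and $n:=Nr\ge1$. Let $S=S(\bar x,r)\subset S'\in\mathcal F$. Suppose that $N'$ of the points $\omega_i$ are independent with law $\mathbb P(\cdot\mid S')$, and that the others are fixed outside $S'$. Put $\pi=N'/(N\mathbb P(S'))$. Then*
$$\Gamma(\bar x,r)\le r\,(C\rho^\gamma+U),\qquad\mathbf EU\le C\big(n^{-1/4}+|\pi-1|\big),$$
*where $U\ge0$ is a measurable function of $\bar x$ and the sample.*

*Proof.* Fix $j$ and set $\eta=C_0\rho^\gamma+n^{-1/4}\le2$. For $x\in\mathbb B(\bar x,r)$ and $|s|\le r$, define
$$\tilde g=\frac{g_j(\bar x)+p_j^\star(x-\bar x)-s}r,\qquad\phi_-=[\tilde g/\eta-1]_0^1,\qquad\phi_+=[\tilde g/\eta+2]_0^1.$$
By (10), $\tilde g$ is within $\eta$ of $(g_j(x)-s)/r$. Hence $\phi_-\le\phi\le\phi_+$ for every $\phi\in\mathbb H(g_j(x)-s)$. Moreover, $\phi_+=\phi_-$ unless $|g_j(x)-s|\le3\eta r$, so $\mathbb P[\phi_+-\phi_-]\le C\eta r$.

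Let $T$ be the supremum of $\|(\mathbb P_N-\mathbb P)[1_S\phi_\pm\psi]\|$ over $x$, $s$ and both signs. By continuity, it is a countable supremum. Since $\psi$ is bounded and its first component is one,
$$\|(\mathbb P_N-\mathbb P)[1_S\phi\psi]\|\le T+C(\mathbb P_N+\mathbb P)[1_S(\phi_+-\phi_-)]\le C(T+\eta r).$$

To estimate $T$, fix a sign and consider the functions $f=1_S\phi_\pm\langle\psi,\zeta\rangle$ with $\|\zeta\|\le1$. They satisfy $\mathbf E\,\mathbb P_N[f]=\pi\mathbb P[f]$ and $|\mathbb P[f]|\le Cr$. Given the sample, the $L^2$-increments of $\sum_i\mathfrak g_if(\omega_i)$ in $(x,s,\zeta)$ are dominated by those of
$$C\sum_{\omega_i\in S}\Big(\mathfrak g_i'\,\frac{p_j^\star(\omega_i)(x-\bar x)-s}{\eta r}+\mathfrak g_i''\,\langle\psi(\omega_i),\zeta\rangle\Big),$$
where $\mathfrak g_i'$ and $\mathfrak g_i''$ are independent standard normal variables. This process is linear over balls in Hilbert spaces. Its expected supremum is therefore at most $C\eta^{-1}(\#\{i:\omega_i\in S\})^{1/2}$. The count has mean at most $C\pi n$, so (B1) gives
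$$\mathbf ET\le Cr\big(\eta^{-1}\sqrt{\pi/n}+|\pi-1|\big).$$
The same bound holds for $\mathbf E|(\mathbb P_N-\mathbb P)(S)|$, by the binomial variance. It remains to use $\eta\ge n^{-1/4}$ and $\sqrt\pi\le1+|\pi-1|$, and to sum over $j$. □

We now move the center of the ball to the random solution. Put
$$\nu=\min\{\gamma/4,1/16\},\qquad\delta_N(r)=r^\nu+(Nr)^{-\nu}.$$

**Theorem 2.1.** *There are $\bar\rho>0$, $K_0$ and $C$ such that, for $K\ge K_0$ and $N\ge K^3$, the following hold with probability at least $1-CK^{-1/8}$.*

1. *The ball $\mathbb B_{\bar\rho}$ contains a $\mathbb P_N$-solution. Every such solution $\hat x$ satisfies $\|\hat x-x^\star\|\le\frac12N^{-1/3}$. Also $\sigma(N^{-1/3})\le CN^{-\nu}$.*
2. *For every such $\hat x$ and every $r\in[K/N,\bar\rho]$, the residual $G_{\mathbb P_N}$ is linear up to $Cr\delta_N(r)$ on $\mathbb B(\hat x,r)$.*

*Proof.* We choose $\bar\rho\le\rho_1/4$ small and then $K_0$ large. The constants $C$ below depend on neither choice.

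*Step 1: scales.* Set $r_0=N^{-1/3}$ and $n_\ell=Nr_\ell$. For $\ell\ge0$, define $r_{\ell+1}=r_\ell n_\ell^{-\nu}$. For $\ell<0$, define $r_\ell=2r_{\ell+1}$. A *level* is an index $\ell$ with $2K/N\le r_\ell\le4\bar\rho$. For large $K_0$, zero is a level and $r_{\ell+1}\le r_\ell/2$ at every level.

*Step 2: revealing the sample.* Let $G^0(x)$ be the sampled residual with $\theta_j=1_{\{g_j(x)>0\}}$, and put $\mathcal N(x)=x-A^{-1}G^0(x)$. Set $\bar x_\ell=x^\star$ for $\ell\le0$. Let $S_0=\Omega$, and let $\mathcal G_0$ be the trivial $\sigma$-algebra.

For $\ell\ge0$, proceed recursively. Set $S_{\ell+1}=S(\bar x_\ell,r_\ell)$. Let $\mathcal G_{\ell+1}$ be generated by $\mathcal G_\ell$ and by the indices and values of the sample points outside $S_{\ell+1}$. Define
$$\bar x_{\ell+1}=\text{the projection of }\mathbf E[\mathcal N(\bar x_\ell)\mid\mathcal G_{\ell+1}]\text{ onto }\mathbb B(\bar x_\ell,r_\ell/2).$$
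Then $\bar x_\ell$ is $\mathcal G_\ell$-measurable, and the balls $\mathbb B(\bar x_\ell,r_\ell)$ are nested. The slabs are nested too, because $3Lr_{\ell+1}+2L\|\bar x_{\ell+1}-\bar x_\ell\|\le3Lr_\ell$.

Given $\mathcal G_\ell$, the $N_\ell$ sample points in $S_\ell$ are independent with law $\mathbb P(\cdot\mid S_\ell)$. This follows by induction. Indeed, $S_{\ell+1}$ is a fixed subset of $S_\ell$ given $\mathcal G_\ell$. Revealing the points outside a fixed set leaves the other points independent and conditioned on that set.

In particular, $N_{\ell+1}$ is conditionally binomial with parameters $N_\ell$ and $\mathbb P(S_{\ell+1})/\mathbb P(S_\ell)$. Thus $\pi_\ell=N_\ell/(N\mathbb P(S_\ell))$ is a martingale with $\pi_0=1$, and
$$\operatorname{Var}(\pi_{\ell+1}\mid\mathcal G_\ell)\le\frac{\pi_\ell}{N\mathbb P(S_{\ell+1})}\le\frac{C\pi_\ell}{n_\ell}.$$
Summing gives $\mathbf E(\pi_\ell-1)^2\le C/n_\ell$. We also have $\mathbf EN_{\ell+1}\le Cn_\ell$.

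Given $\mathcal G_{\ell+1}$, the vector $\mathcal N(\bar x_\ell)$ is a constant plus $N_{\ell+1}$ independent terms of norm at most $C/N$. Hence
$$\mathbf E\big\|\mathcal N(\bar x_\ell)-\mathbf E[\mathcal N(\bar x_\ell)\mid\mathcal G_{\ell+1}]\big\|^2\le\frac{Cr_\ell^2}{n_\ell}.\tag{16}$$

*Step 3: the good event.* Let $R_\ell=\max\{r_\ell,r_0\}$ and
$$d_\ell=\sigma(R_\ell)+\Gamma(\bar x_\ell,r_\ell)/r_\ell.$$
By Lemma 2.2, the residual is linear up to $Cr_\ell d_\ell$ on $\mathbb B(\bar x_\ell,r_\ell)$.

The quantity $\sigma(R_\ell)$ is at most $CR_\ell^\gamma$ plus the norms of three centered sample means. Each of these norms has expectation $O(N^{-1/2})$. To bound $\Gamma$, apply Lemma 2.3 with $S'=\Omega$ if $\ell\le0$, and conditionally on $\mathcal G_\ell$ with $S'=S_\ell$ if $\ell>0$. We obtain $d_\ell\le CR_\ell^\gamma+U_\ell$ with $U_\ell\ge0$ and $\mathbf EU_\ell\le Cn_\ell^{-1/4}$. In addition, $\mathbf E\|G^0(x^\star)\|^2\le C/N$.

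Consider the event on which $\|G^0(x^\star)\|\le r_0N^{-1/12}$, $U_\ell\le n_\ell^{-1/8}$ at every level, and the norm in (16) is at most $r_\ell n_\ell^{-1/4}$ at every level $\ell\ge0$. By Markov's inequality, its complement has probability at most
$$CN^{-1/6}+C\sum_\ell n_\ell^{-1/8}\le CK^{-1/8}.$$
We work on this event from now on. Since $r_0=n_0^{-1/2}$, and $n_\ell\ge r_\ell^{-2}$ for $\ell\le0$, we have
$$d_\ell\le Cr_\ell^{4\nu}\quad(\ell\le0),\qquad d_\ell\le Cn_\ell^{-2\nu}\quad(\ell\ge0).\tag{17}$$
The case $\ell=0$ gives the bound on $\sigma$.

*Step 4: existence and coarse localization.* For a level $\ell\le0$, $x\in\mathbb B_{r_\ell}$ and admissible $\theta$, estimate (14a) gives
$$\|x-A^{-1}G_{\mathbb P_N}(x,\theta)-x^\star\|\le C(r_0N^{-1/12}+r_\ell d_\ell)\le r_\ell/2.\tag{18}$$
The largest radius of a level exceeds $2\bar\rho$. By induction over $\ell\le0$, every solution $\hat x\in\mathbb B_{\bar\rho}$ lies in $\mathbb B_{r_0/2}$.

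By (18), the multifunction $x\mapsto\{A^{-1}(Ax-G_{\mathbb P_N}(x,\theta)):\theta\text{ admissible}\}$ maps $\mathbb B_{r_0}$ into itself. It has a closed graph and nonempty convex values. The terms $\alpha y$ cancel, the operators $W$ and $A_j$ ($j\ge1$) are compact, and each $\nabla F(\cdot,\omega_i)$ has relatively compact range. So the multifunction has relatively compact range, and (B2) provides a solution. This proves assertion 1.

*Step 5: fine localization.* We claim that $\|\hat x-\bar x_\ell\|\le r_\ell/2$ at every level. This is known for $\ell\le0$. Suppose that it holds at a level $\ell\ge0$. Applying (14a) to $\bar x_\ell$ and $\hat x$ gives $\|\mathcal N(\bar x_\ell)-\hat x\|\le Cr_\ell d_\ell$. The projection in Step 2 is nonexpansive and fixes $\hat x$. Therefore
$$\|\bar x_{\ell+1}-\hat x\|\le Cr_\ell n_\ell^{-2\nu}+r_\ell n_\ell^{-1/4}\le Cn_\ell^{-\nu}r_{\ell+1}\le r_{\ell+1}/2.$$

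Finally, let $r\in[K/N,\bar\rho]$, and let $\ell$ be the last level with $r_\ell\ge2r$. Then $\mathbb B(\hat x,r)\subset\mathbb B(\bar x_\ell,r_\ell)$ and $r_{\ell+1}<2r$. If $\ell<0$, then (17) gives $r_\ell d_\ell\le Cr^{1+\nu}$. If $\ell\ge0$, it gives $r_\ell d_\ell\le Cr_{\ell+1}n_\ell^{-\nu}\le Cr(Nr)^{-\nu}$. This proves assertion 2. □

## 3. Analysis of the Newton Method

### 3.1. Convergence in Function Space

The standard approach keeps $\theta$ as an unknown and applies Newton's method to
$$\Phi(x,\theta)=\Big(G_{\mathbb P}(x,\theta),\ \big(\theta_j-[\theta_j+\varsigma g_j(x)]_0^1\big)_j\Big),\qquad\varsigma>0.$$
Its convergence theorem [11] needs a Newton derivative whose inverses are uniformly bounded near the solution. We first show that this requirement cannot be met.

**Proposition 3.1.** *For every $s\in[1,\infty]$, the map $\Phi$ on $X\times L^s(\Omega)^q$ has no Newton derivative at $(x^\star,\theta^\star)$ with uniformly bounded inverses.*

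*Proof.* Such a derivative would imply $\|\theta-\theta^\star\|_{L^s}=O(\|\Phi(x^\star,\theta)\|)$ as $\theta\to\theta^\star$. Change only the first multiplier, to
$$\theta_1=\theta_1^\star+\eta\big(1_{\{-\eta^2<g_1^\star<0\}}-1_{\{0<g_1^\star<\eta^2\}}\big)\in[0,1].$$
By (11), $\|\theta-\theta^\star\|_{L^s}$ has exact order $\eta^{1+2/s}$. By (5), the leading contributions of the two bands to $G_{\mathbb P}$ cancel, leaving $O(\eta^{3+2\gamma})$. The complementarity residual is at most $\varsigma\eta^2$ on the bands and vanishes elsewhere, so its norm is $O(\eta^{2+2/s})$. Both are $o(\eta^{1+2/s})$, a contradiction. □

Algorithm 1 does not have this defect.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and run Algorithm 1 with $\mathbb Q=\mathbb P$ and $\mathrm{tol}=0$. If $x_0$ is sufficiently close to $x^\star$, then the iteration is well defined, and it stops at $x^\star$ or converges to it. Moreover,*
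$$\|x_{k+1}-x^\star\|\le C\|x_k-x^\star\|^{1+\gamma}.$$

*Proof.* Here $\Gamma=0$ and $\sigma(r)\le Cr^\gamma$. By Lemma 2.2, the residual is linear up to $Cr\delta(r)$ on $\mathbb B_r$, where $\delta(r)=r^\gamma$. Let $e=\|x_k-x^\star\|>0$ be small. Estimate (14a) with $r=e$ gives
$$\|G_{\mathbb P}(x_k,\theta_k)-A(x_k-x^\star)\|\le Ce\delta(e),\qquad\text{hence}\qquad e/C_1\le\varepsilon_k\le C_1e.\tag{19}$$
Estimate (14b) with $r=C_1e$ shows that $\widetilde A=A_{\mathbb P}(x_k,\theta_k,\varepsilon_k)$ satisfies $\|\widetilde A-A\|\le C\delta(e)$. Thus $\|\widetilde A^{-1}\|\le C$, and
$$\|x_{k+1}-x^\star\|\le C\|\widetilde A(x_k-x^\star)-G_{\mathbb P}(x_k,\theta_k)\|\le Ce\delta(e).\tag{20}$$
Induction completes the proof. □

### 3.2. Dependence on the Sample Size

The following is our main result.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold. There are $\rho_*>0$, $K_0$ and $C$ such that, for $K\ge K_0$ and $N\ge K^3$, the following holds with probability at least $1-CK^{-1/8}$.*

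*The ball $\mathbb B_{\rho_*}$ contains a $\mathbb P_N$-solution. Let $\hat x$ be any such solution, with multiplier $\hat\theta$. Run Algorithm 1 with $\mathbb Q=\mathbb P_N$ and $\mathrm{tol}=K/N$ from any $x_0\in\mathbb B_{\rho_*}$.*

1. *All steps are well defined, and $e_k=\|x_k-\hat x\|$ satisfies*
$$e_{k+1}\le C\big(e_k^\nu+(Ne_k)^{-\nu}\big)e_k\le e_k/2.$$
2. *The algorithm stops after at most $C\log\log N$ steps, at a point $x^\circ$ with $\|x^\circ-\hat x\|\le CK/N$.*
3. *The set $\mathcal I=\{(i,j):|g_j(x^\circ,\omega_i)|\le K^2/N\}$ has at most $CK^2$ elements. For $(i,j)\notin\mathcal I$, we have $\hat\theta_j(\omega_i)=1_{\{g_j(x^\circ,\omega_i)>0\}}$.*

*Proof.* We use Theorem 2.1 with $K_1=K/C_2$ in place of $K$. If $e_k\le K_1/N$, then (14a) on $\mathbb B(\hat x,K_1/N)$ gives $\varepsilon_k\le C_2K_1/N$, with a constant $C_2\ge1$ independent of $K_1$. This fixes $C_2$. Consequently, a step is taken only if $e_k>K_1/N$.

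Choose $\rho_*$ small and $K_0$ large. Then $e_0\le2\rho_*$, $2C_1\rho_*\le\bar\rho$, and $\delta_N$ is small on $[K_1/N,2\rho_*]$. For $e_k$ in this interval, the derivation of (19) and (20) applies with $\hat x$ and $\delta_N$ in place of $x^\star$ and $\delta$. Adjusting $\rho_*$ and $K_0$ once more, we obtain
$$e_{k+1}\le C\delta_N(e_k)e_k\le\max\{e_k,(Ne_k)^{-1}\}^{\nu/2}e_k\le e_k/2.$$
This proves assertion 1.

While $e_k\ge N^{-1/2}$, each step multiplies $\log(1/e_k)$ by at least $1+\nu/2$. Afterwards, $\log(Ne_{k+1})\le(1-\nu/2)\log(Ne_k)$. Whenever a step is taken, the relevant logarithm lies in $[1,\frac12\log N]$. So each regime lasts at most $C\log\log N$ steps. At termination, either $e_k\le K_1/N$, or (19) gives $e_k\le C_1K/N$. This proves assertion 2.

Finally, apply (14c) and (11) with $r=\varepsilon=K^2/N\le N^{-1/3}$. This gives $|\mathcal I|\le CK^2$. For all other indices, $g_j(x^\circ)$ and $g_j(\hat x)$ have the same nonzero sign, because they differ by at most $CK/N<K^2/N$. □

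**Remark 3.1.** Taking $K=\log N$ makes the probability tend to one. If $K=N^a$ with $0<a\le1/3$ and $\|x_0-x^\star\|\le N^{-a}$, the same count gives a number of steps that is bounded independently of $N$.

For fixed $K$, the order $\log\log N$ cannot be improved without using more information about the sample.

**Proposition 3.2.** *There is a problem satisfying Assumptions 2.1–2.3 with the following property. Consider a method that sees the sample only through $k$ adaptive evaluations of the pair $(G_{\mathbb P_N},A_{\mathbb P_N})$ with admissible multipliers. If $K\ge2$ and*
$$3k+1\le\log_4\frac{\log(N/2)}{\log K},$$
*then the residual at its output exceeds $K/N$ with probability at least $1-C/K$.*

*Proof.* Take $\mathcal R=\mathrm{AVaR}_{1/2}$, $Z_{\rm ad}=Z$, and $F(z,\omega)=\omega$ uniformly distributed on $[0,1]$. By conditioning, we may assume that the method is deterministic. It then has only finitely many possible query points, and almost surely none of them is a sample point.

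Each evaluation is determined by three values of the count $Q(t)=\#\{i:\omega_i\le t\}$. The residual at $(y,t)$ has norm at least $2|Q(t)-N/2|/N$. We treat the output as one more query.

Let $b_i=(N/2)^{4^{-i}}$. Suppose that the first $i$ counts, together with $Q(0)$ and $Q(1)$, are at distance at least $b_i$ from $N/2$. Consider the two adjacent query points whose counts enclose $N/2$. A query outside their interval cannot come closer to $N/2$.

Given the answers so far, the $m$ sample points inside the interval are independent and uniform. A query inside it therefore adds a binomial variable to the left count. To come within $b_{i+1}=b_i^{1/4}$ of $N/2$, this variable must take one of at most $2b_{i+1}+1$ values. Each of them is at least $b_i/2$ away from $0$ and from $m$. By Stirling's formula, each has probability at most $Cb_i^{-1/2}$, whatever the success probability.

The chance of coming this close is thus at most $C/b_{i+1}$. Sum over $i\le3k$ and use $b_{3k+1}\ge K$. □

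### 3.3. Convergence to the Exact Sampled Solution

Below the scale $1/N$, the sampled risk measure no longer supplies curvature. We therefore assume in addition that
$$\alpha\|h\|_Z^2+(Wh,h)_Z\ge L^{-1}\|h\|_Z^2\qquad\forall\,h\in Z.\tag{21}$$

Let $x^\circ=(y^\circ,t^\circ)$ and $\theta^\circ$ be the output of Algorithm 1. Set $z_0=\Pi y^\circ$ and $W_N=\mathbb P_N[\vartheta^\circ F''(z_0)]$. Let $\Theta$ be the set of arrays $\theta\in[0,1]^{N\times q}$ that satisfy $\mathbb P_N[\theta_j]=1-\beta_j$ for all $j$ and agree with $\theta^\circ$ outside $\mathcal I$. Define $z_{k+1}$ as the solution of

$$\min_{z\in Z_{\rm ad}}\max_{\theta\in\Theta}\ \mathbb P_N\big[\vartheta\big(F(z_k)+(\nabla F(z_k),z-z_k)_Z\big)\big]+\tfrac12(W_N(z-z_k),z-z_k)_Z+\tfrac\alpha2\|z\|_Z^2.\tag{22}$$

On the event of Theorem 3.2, the polytope $\Theta$ has dimension at most $CK^2$. If $Z_{\rm ad}=Z$, then (22) reduces to $O(K^2)$ solves with the fixed operator $\alpha+W_N$ and one concave quadratic program over $\Theta$.

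**Theorem 3.3.** *Let Assumptions 2.1–2.3 and (21) hold, and enlarge $K_0$ if necessary. On the event of Theorem 3.2, all $\mathbb P_N$-solutions in $\mathbb B_{\rho_*}$ have the same control $\hat z$. The iteration (22) is well defined, and*
$$\|z_{k+1}-\hat z\|_Z\le CN^{-\nu}\|z_k-\hat z\|_Z\le\tfrac12\|z_k-\hat z\|_Z.$$

*Proof.* Fix a solution $(\hat x,\hat\theta)$ with control $\hat z$. Then $\hat\theta\in\Theta$ by Theorem 3.2. Both $\hat x$ and $x^\circ$ lie in $\mathbb B_\rho$ with $\rho=N^{-1/3}$, and $\sigma(\rho)\le CN^{-\nu}$. By (15) and (21), $\alpha+W_N\ge1/(2L)$. Hence (22) has a unique solution, and there is a maximizer $\theta^+$ that forms a saddle point with it.

Suppose that $e=\|z_k-\hat z\|\le\rho/2$, as is true for $k=0$. Put $h=z_{k+1}-\hat z$. Adding the variational inequalities for $z_{k+1}$ and $\hat z$ gives
$$((\alpha+W_N)h,h)+\mathbb P_N[(\vartheta^+-\hat\vartheta)(\nabla F(z_k),h)]\le\big(\mathbb P_N[\hat\vartheta(\nabla F(\hat z)-\nabla F(z_k))]-W_N(\hat z-z_k),\,h\big).$$
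By (15), the right-hand side is at most $CN^{-\nu}e\|h\|$.

Let $F^+=F(z_k)+(\nabla F(z_k),z_{k+1}-z_k)$. Then $(\nabla F(z_k),h)$ is within $Le^2$ of $F^+-F(\hat z)$. Over $\Theta$, the array $\theta^+$ maximizes $\mathbb P_N[\vartheta F^+]$, and $\hat\theta$ maximizes $\mathbb P_N[\vartheta F(\hat z)]$. Hence
$$\mathbb P_N[(\vartheta^+-\hat\vartheta)(F^+-F(\hat z))]\ge0.$$
The two arrays differ only on $\mathcal I$, so $\mathbb P_N[|\vartheta^+-\hat\vartheta|]\le CK^2/N$. Altogether,
$$\frac1{2L}\|h\|^2\le CN^{-\nu}e\|h\|+\frac{CK^2}Ne^2.$$
Since $KN^{-1/2}\le N^{-1/6}\le N^{-\nu}$, we obtain $\|h\|\le CN^{-\nu}e$. By induction, $z_k\to\hat z$. The sequence does not depend on the solution chosen, so $\hat z$ is unique. □

## 4. Example: Optimal Doping

We consider the Poisson–Boltzmann model of [15, Sects. 4.2–4.3]. Here $D$ is a rectangle, $Z_{\rm ad}=Y=Z$, $\mathcal R=\mathrm{AVaR}_\beta$, and
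$$-\kappa\Delta u+c\sinh u=Bz+b,\qquad B=(\mathrm{Id}-10^{\xi_3}\Delta)^{-1},\qquad F=\frac12\int_{D_o}(1-u)_+^2.$$
All boundary conditions are homogeneous Neumann conditions, and $D_o\subset D$. The source $b$ is a positive multiple of the indicator of a subrectangle. The coefficients are $\kappa=2.5\cdot10^{\xi_1}$ and $c=1.45\cdot10^{\xi_2}$, where
$$\xi\in\Xi=[-2,-1]\times[-1,0]\times[-4,-1].$$
The parameters $\alpha>0$ and $\beta\in(0,1)$ are arbitrary.

**Theorem 4.1.** *For every law of $\xi$ on $\Xi$, including empirical laws, exactly one control satisfies the optimality system. It is the global minimizer of (1).*

*Suppose further that $\xi$ has a Lipschitz density $\varrho$ that is positive in the interior of $\Xi$, and that $t^\star>0$. On each of the two faces $\xi_2\in\{-1,0\}$, suppose that $\varrho$ vanishes or that $t^\star$ is a regular value of the restriction of $F^\star$. Then Assumptions 2.1–2.3 and (21) hold with $\gamma=1/2$, so Theorems 3.1–3.3 apply. Moreover, on the event of Theorem 3.2, subgradient steps from $z=0$ produce a point of $\mathbb B_{\rho_*}$, and their number is bounded independently of $N$.*

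*Proof.* *Convexity.* The operator $B$ is self-adjoint, preserves order and fixes constants. By comparison, $u$ increases with $z$, and $u\ge0$ when $z\ge0$. The function $\sinh$ is convex on $[0,\infty)$. Hence a convex combination of nonnegative states is a subsolution for the corresponding combination of controls. So $u$ is concave in $z$ on the cone $\{z\ge0\}$, and $F$ is convex there.

The objective is therefore strongly convex on this cone and has a minimizer in it. Since $F(z_+)\le F(z)$, this minimizer is global. By the chain rule it satisfies the optimality system.

Conversely, $\lambda\le0$ for every control. So any solution of the system satisfies $z=-\alpha^{-1}\mathbb Q[\vartheta B\lambda]\ge0$. Strong convexity on the cone gives uniqueness.

At $z^\star$, the bracket in (6) is $J''(u^\star)-\lambda^\star c\sinh u^\star\ge0$. This proves (21). Once Assumption 2.2 is known, Assumption 2.3 follows because $\Sigma_1\ge0$.

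*Transversality.* Divide the state equation by $\kappa$. The implicit function theorem and (B3) show that $u\in H^1\cap L^\infty$ has bounded first and second derivatives in $(z,\xi)$ for bounded $z$. As $J'$ is Lipschitz, the Lipschitz conditions of Proposition 2.2 hold.

Since $0\le u^\star\le C$, we have $(-\Delta+C)u^\star\ge b/C$. By the method of images, the Neumann Green function of $-\Delta+C$ on a rectangle is bounded below by a positive constant. Hence $u^\star\ge1/C$, uniformly in $\xi$. Comparison with a constant then gives
$$\partial_{\xi_2}u^\star=-(c\ln10)\,(\mathbf L^\star)^{-1}\sinh u^\star\le-1/C.\tag{23}$$

It follows that $\mathbb P(|u^\star-1|\le\rho)\le C\rho$ almost everywhere in $D$. With $J''(u)=1_{D_o}1_{\{u<1\}}$, we have $o_\rho\le1_{\{|u^\star-1|\le\rho\}}$. Proposition 2.1 thus gives Assumption 2.1 with $\gamma=1/2$.

Since $0\le(1-u^\star)_+\le1$, (23) also gives $\partial_{\xi_2}F^\star\ge F^\star/C$. So $t^\star>0$ is a regular value on $\Xi$ and on the four faces parallel to the $\xi_2$-axis. Apply (9) within each face on which $t^\star$ is regular. On any other face $\varrho$ vanishes, so (8) holds. Proposition 2.2 now gives Assumption 2.2.

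*The starting point.* Starting from $z_1=0$, set
$$z_{k+1}=z_k-\frac1{\alpha k}\big(\alpha z_k+\mathbb P_N[\vartheta_k\nabla F(z_k)]\big),$$
where $\vartheta_k$ is an empirical risk identifier of $F(z_k)$. For $z\ge0$, comparison gives $0\le-\nabla F\le1/\min c$. So the iterates are nonnegative and uniformly bounded.

By strong convexity, $e_k=\|z_k-\hat z\|$ satisfies $e_{k+1}^2\le(1-2/k)e_k^2+C/k^2$. Hence $e_k^2\le C/k$. The smallest empirical $\beta$-quantile $t_k$ of $F(z_k)$ is within $Ce_k$ of that of $F(\hat z)$.

The empirical $\beta$-quantiles $t$ of $F(\hat z)$ form an interval, and each of them gives a $\mathbb P_N$-solution $(\hat z,t)$. By Theorem 2.1 and connectedness, all of these solutions lie within $\frac12N^{-1/3}\le\rho_*/2$ of $x^\star$. Thus $(z_k,t_k)\in\mathbb B_{\rho_*}$ for $k\ge C\rho_*^{-2}$. □

**Remark 4.1.** If $t^\star=0$, then $\theta^\star=1$ wherever $\nabla F^\star\ne0$. The control then solves the risk-neutral equation $(1-\beta)\alpha z+\mathbb P[\nabla F(z)]=0$, and no coupling to a risk identifier remains. For the uniform law used in [15], the condition on the two faces remains a hypothesis, which we have not verified.

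## 5. Conclusion and Outlook

For finite mixtures of AVaRs, and under Assumptions 2.1–2.3, the optimality system of [15] can be solved directly by a locally superlinear Newton method. Sampling makes the residual discontinuous. With high probability, however, its linearization survives around the sampled solution down to the scale of a single jump. As a result, the number of Newton steps grows only like $\log\log N$, and the number of undecided multipliers is bounded in probability. The constants depend on the bounds in the assumptions and involve neither the dimension of the control space nor that of the random input.

We have not treated unbounded inputs, losses with an atom or a singular density at an optimal quantile, or risk measures with a continuous spectrum. A finite element version would require verifying the assumptions uniformly in the mesh size. The exponent $\nu$ is not optimized, and the practical size of the constants remains to be tested numerically.
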